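# Consistency Thresholds of the Generalized Bayesian Method for Diagnostic Classification Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Yamaguchi, Liu, and Xu (2024) proved that the maximum a posteriori (MAP) estimator of their generalized Bayesian method recovers attribute mastery patterns when the proportion $\delta_J$ of single-attribute items per attribute is somewhat larger than $J^{-1/2}$. They left the expected a posteriori (EAP) estimator open. This study determines how far their result can be improved for $I$ subjects and $J$ items, with a fixed number of attributes, a fixed learning rate, and item parameters bounded away from zero and one. Under their separation assumption, each estimator is consistent for all models and all priors with densities bounded above and below if and only if $\delta_J\min(I,J)\to\infty$. Hence the exponent $1/2$ cannot be increased over the range of sample sizes they allow. Without separation, which fails in the DINA model, the MAP condition is unchanged, but the EAP mastery probabilities need $\delta_J$ of order $(\log I)/I$. We find the exact worst-case constant when the patterns are equally frequent. Finally, every fixed prior that is independent across items and allows them to discriminate fails on some DINA or DINO test when $I\delta_J$ is small. A prior that ties response probabilities together attains the resulting optimal order $1/I$.

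Keywords: diagnostic classification models, generalized Bayesian method, posterior consistency, lower bounds

## 1. Introduction

Diagnostic classification models (DCMs) use test responses to decide which attributes each subject has mastered. Ma et al. (2023) showed that joint maximum likelihood and nonparametric classification (Chiu & Douglas, 2013; Chiu et al., 2018) are both forms of loss minimization. Yamaguchi et al. (2024) combined this view with the generalized Bayesian (GB) update of Bissiri et al. (2016). Their method accepts prior information about the items and returns mastery probabilities.

The theory of these methods relies on *pure* items, which measure a single attribute. Suppose that at least a proportion $\delta_J$ of the $J$ items are pure for each attribute, and that the number $I$ of subjects satisfies $\sqrt J=O(I^{1-c})$ for some $c\in(0,1)$. For the squared and cross-entropy losses, Theorem 1 of Yamaguchi et al. (2024) bounds the misclassification rate of the maximum a posteriori (MAP) estimator by

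$$
o_p\!\left(\frac{(\log J)^{a}}{\delta_J\sqrt J}\right) \tag{1}
$$

for a small $a>0$. Cui et al. (2025) obtained the same bound for a nonparametric estimator, and Gu and Xu (2023) gave related bounds for joint maximum likelihood.

These results leave three questions. First, they give only sufficient conditions, so the requirement that $\delta_J$ exceed $J^{-1/2}$ might come from the proof. Second, the mastery probabilities are expected a posteriori (EAP) estimates. Yamaguchi et al. expected them to be consistent as well and left the proof open. Third, it is not known whether a better prior could weaken the requirement.

This study answers the three questions. The common mechanism is a competition between two sums. The pure items contribute evidence of order $IJ\delta_J$ for the correct assignment of patterns. The item priors contribute $J$ terms, each negligible for its own item, whose total can overrule that evidence. The decisive quantity is therefore $I\delta_J$. Table 1 summarizes the results.

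Table 1. *Critical order of $\delta_J$ when $J\delta_J\to\infty$, under Assumptions 1 and 2*

| Estimator | Item priors | All items separated | Critical order | Theorems |
|---|---|---|---|---|
| MAP | worst regular prior | either case | $1/I$ | 1, 2 |
| EAP | worst regular prior | yes | $1/I$ | 1, 2 |
| EAP | each regular prior | not assumed | $(\log I)/I$ | 3 |
| EAP | best fixed independent prior that allows discrimination | not assumed | $1/I$ | 4, 5 |

*Note.* A regular prior has a density bounded above and below. An item is separated if its local latent classes have distinct response probabilities, with a fixed gap.

The closest negative results concern Bayesian mixtures with a fixed sample size and a diverging dimension. Chandra et al. (2023) showed that Gaussian mixture posteriors can put all observations in one cluster or each in its own, and they attributed the first behavior to the Bayesian Occam factor. Zhou et al. (2026) proved the second behavior for Bernoulli mixtures with uniform priors. Here both $I$ and $J$ diverge. We locate the boundary between success and failure, and our last lower bound covers arbitrary prior measures, including singular ones.

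Several of our tools are standard. Bounds of order $I+J$ on the fitting error of block models appear in Gao et al. (2016), and the cost $\frac12\log I$ per parameter is that of Schwarz (1978). We also use a covering argument from kernel regression (Devroye & Wagner, 1980) and randomized rounding (Raghavan & Thompson, 1987).

The second section describes the model and the estimators. The third section states the results, and the fourth discusses them. The Appendix contains the proofs.

## 2. Model Setup and Estimation Methods

### 2.1. *Model Setup of DCMs*

Fix $K\ge2$ attributes and let $L=2^K$. Subject $i$ has the true pattern $\boldsymbol\alpha_i^0\in\{0,1\}^K$. An assignment of patterns to subjects is written $\mathcal A=(\boldsymbol\alpha_i)_{i\le I}$, and we condition on the true assignment $\mathcal A^0$.

Item $j$ has a known nonzero vector $\boldsymbol q_j\in\{0,1\}^K$. Its response probability $\theta_{j,\boldsymbol\alpha}$ depends only on the *local class* $\boldsymbol\alpha\circ\boldsymbol q_j$, so its parameter $\theta_j$ has $L_j=2^{\sum_kq_{jk}}$ entries. The item is *pure* if $\boldsymbol q_j$ is a unit vector $\boldsymbol e_k$ and *full* if $\boldsymbol q_j=\mathbf 1$. The responses $X_{ij}$ are independent Bernoulli variables with means $P_{ij}=\theta^0_{j,\boldsymbol\alpha_i^0}$.

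A full item with $\theta_{j,\mathbf 1}\ge\theta_{j,\mathbf 0}$ follows the DINA model (Junker & Sijtsma, 2001) if $\theta_{j,\boldsymbol\alpha}=\theta_{j,\mathbf 0}$ for all $\boldsymbol\alpha\ne\mathbf 1$. It follows the DINO model (Templin & Henson, 2006) if $\theta_{j,\boldsymbol\alpha}=\theta_{j,\mathbf 1}$ for all $\boldsymbol\alpha\ne\mathbf 0$.

We adopt two conventions from the proofs of Yamaguchi et al. (2024). All item parameters lie in $T=[\tau,1-\tau]$ for a fixed $\tau\in(0,1/2)$. On a pure item, the parameter for masters is at least that for non-masters. Let $\Omega_j$ be the resulting parameter space of item $j$.

### 2.2. *The Generalized Posterior and Its Estimators*

Let $\ell$ be an element-wise loss, $\omega>0$ a learning rate, $h$ a penalty on the mixing proportions $\boldsymbol\pi$, and $g$ their prior density. With a prior $\Pi_j$ on each $\Omega_j$, the generalized posterior of $(\mathcal A,\Theta,\boldsymbol\pi)$ is proportional to

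$$
\exp\Big[-\omega\sum_{i=1}^I\Big\{h(\pi_{\boldsymbol\alpha_i})+\sum_{j=1}^J\ell(X_{ij},\theta_{j,\boldsymbol\alpha_i})\Big\}\Big]\,g(\boldsymbol\pi)\,d\boldsymbol\pi\prod_{j=1}^J\Pi_j(d\theta_j). \tag{2}
$$

This is the version with free item parameters that Yamaguchi et al. analyze in their Section 4. The priors are *regular* if they have densities between $1/B$ and $B$ for a fixed $B$, as in their Assumption 5.

For regular priors, the MAP estimator is any point at which the posterior density is at least half its supremum. Write $\hat{\mathcal A}$ for its assignment. The EAP estimator is the vector of mastery probabilities $\bar{\boldsymbol\alpha}_i=\mathbb E(\boldsymbol\alpha_i\mid X)$. With $N(\mathcal A)=\#\{i:\boldsymbol\alpha_i\ne\boldsymbol\alpha_i^0\}$, the errors are

$$
e_{\rm MAP}=\frac{N(\hat{\mathcal A})}{I},\qquad e_{\rm EAP}=\frac1I\sum_{i=1}^I\|\bar{\boldsymbol\alpha}_i-\boldsymbol\alpha_i^0\|_1 .
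$$

An estimator is consistent if its error tends to zero in probability. Because the true attributes are binary,

$$
\mathbb E\{N(\mathcal A)\mid X\}\le I\,e_{\rm EAP}\le K\,\mathbb E\{N(\mathcal A)\mid X\}. \tag{3}
$$

## 3. Mathematical Properties: Thresholds for the MAP and EAP Estimators

We consider sequences in which $I,J\to\infty$, with no restriction on their relative growth.

**Assumption 1.** *The quantities $\ell,\omega,h,g$ are fixed, $h$ is continuous and nonincreasing on $(0,1]$, and $g$ is bounded. The functions $\ell(0,\cdot)$ and $\ell(1,\cdot)$ are Lipschitz on $T$. The excess loss*

$$
d(p,t)=p\{\ell(1,t)-\ell(1,p)\}+(1-p)\{\ell(0,t)-\ell(0,p)\}
$$

*satisfies $b_1(p-t)^2\le d(p,t)\le b_2(p-t)^2$ on $T^2$ for some $b_1,b_2>0$.*

The squared and cross-entropy losses satisfy this assumption. For $u<v$ in $T$, define

$$
\kappa(u,v)=\min_{t\in T}\{d(u,t)+d(v,t)\}.
$$

This is the cost of fitting one value to a master and a non-master. It equals $(v-u)^2/2$ for the squared loss and twice the Jensen–Shannon divergence for the cross-entropy loss. Fix a reference pair $u<v$ and put $\kappa=\kappa(u,v)$.

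**Assumption 2.** *For a fixed $\epsilon\in(0,1/L]$, every pattern is held by at least $\lfloor\epsilon I\rfloor$ subjects. Every attribute has at least $m=J\delta_J$ pure items, where $m$ is a positive integer. On every pure item, the true probabilities $u_j<v_j$ for non-masters and masters satisfy $\kappa(u_j,v_j)\ge\kappa$.*

The first condition holds with probability tending to one if the patterns are sampled from a distribution whose probabilities all exceed $\epsilon$.

**Assumption 3.** *Every item is separated: the true probabilities of any two of its local classes differ by at least a fixed $\gamma>0$.*

This is the separation condition in Assumption 1 of Yamaguchi et al. (2024). It excludes DINA and DINO items with more than one attribute, so we impose it only where stated. Pure items are always separated, since Assumption 2 gives $(v_j-u_j)^2\ge2\kappa/b_2$.

Our main examples use the *two-level design*. It has exactly $m$ pure items per attribute, each with true probabilities $(u,v)$, and the other $J-Km$ items are full.

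### 3.1. *The Exact Condition Under Separation*

Put

$$
r=\frac1{\delta_J\min(I,J)} .
$$

**Theorem 1 (MAP and EAP Consistency).** *Suppose that Assumptions 1 and 2 hold and the priors are regular. There is a constant $C$ such that $e_{\rm MAP}\le Cr$ with probability tending to one. If Assumption 3 also holds, the same is true of $e_{\rm EAP}$.*

Under $\sqrt J=O(I^{1-c})$, this improves (1) by a power of $J$. It also proves the consistency of the EAP mastery probabilities in the setting of Yamaguchi et al.

The next result describes what happens when $I\delta_J$ stays bounded. For a permutation $\sigma$ of the patterns and $\theta\in T^L$, define $\sigma\theta$ by $(\sigma\theta)_{\sigma(\boldsymbol\alpha)}=\theta_{\boldsymbol\alpha}$.

**Theorem 2 (Relabeling by the Prior).** *Suppose that Assumptions 1 and 2 hold in the two-level design with regular priors. Let the full items share a fixed true vector $\theta^*$ with distinct entries and a fixed continuous prior density $f$. Suppose that, for some permutation $\sigma^*$ and some $\Gamma>0$,*

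$$
\log f(\sigma^*\theta^*)\ge\log f(\sigma\theta^*)+\Gamma\quad\text{for all }\sigma\ne\sigma^* .
$$

*There is a constant $C_0$, independent of $f$ and $\theta^*$, such that if $\limsup I\delta_J<\Gamma/C_0$, then*

$$
\frac1I\#\{i:\hat{\boldsymbol\alpha}_i\ne\sigma^*(\boldsymbol\alpha_i^0)\}\xrightarrow{P}0,\qquad \frac1I\sum_i\|\bar{\boldsymbol\alpha}_i-\sigma^*(\boldsymbol\alpha_i^0)\|_1\xrightarrow{P}0 .
$$

For example, let $\theta^*$ be increasing in the attributes, with entries at least $\gamma$ apart, and let $\sigma^*$ exchange attributes 1 and 2. Take the product of truncated normal densities

$$
f(\theta)\propto\exp(-\beta\|\theta-\sigma^*\theta^*\|^2), \tag{4}
$$

for which $\Gamma=2\beta\gamma^2$. The mode of this prior is monotone and errs only by exchanging the roles of two attributes. Both estimators then exchange those attributes for almost all subjects. If the patterns are equally frequent, half of the subjects are misclassified. When $I\delta_J\to0$, this happens for every $\beta>0$, however close the prior is to uniform.

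**Corollary 1 (Necessary and Sufficient Condition).** *Under Assumption 1, the MAP estimator is consistent for all model sequences satisfying Assumptions 2 and 3 and all regular priors if and only if*

$$
\delta_J\min(I,J)\to\infty . \tag{5}
$$

*The same equivalence holds for the EAP estimator.*

Under the scaling $\sqrt J=O(I^{1-c})$, condition (5) follows from $\delta_JJ^{b(c)}\to\infty$, where $b(c)=\min\{1,1/(2-2c)\}$. The two conditions are equivalent when $I=\lceil J^{1/(2-2c)}\rceil$. Since $b(c)\downarrow1/2$ as $c\downarrow0$, no power $J^b$ with $b>1/2$ can replace $\sqrt J$ in (1) for all $c$.

The proofs of Yamaguchi et al. also require each estimated pattern to contain a small fixed fraction of the subjects. Relabeling preserves this restriction, so Theorem 2 holds with it as well. It is not part of the posterior (2), and we do not impose it below.

### 3.2. *A Logarithmic Gap Between the MAP and EAP Estimators*

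The MAP bound in Theorem 1 does not use separation, but the EAP bound does. Integrating out the parameter of a well-populated local class costs about $\frac12\log I$. If two patterns respond alike on most items, the posterior can avoid this cost on each such item by merging the patterns. Define

$$
\lambda=\frac{2\omega\epsilon\kappa\,I\delta_J}{\log I}.
$$

**Theorem 3 (Threshold for the EAP Estimator).** *Suppose that Assumption 1 holds, the priors are regular, and $J\delta_J\to\infty$.*

*(a) If $\liminf\lambda>1$, then under Assumption 2 there is a constant $C$ such that $e_{\rm EAP}\le Cr$ with probability tending to one.*

*(b) If $\epsilon=1/L$ and $\limsup\lambda<1$, there is a model satisfying Assumption 2 for which $e_{\rm EAP}\ge\frac12-o_p(1)$.*

*(c) For any $\epsilon$, if $\limsup\lambda<1-2/L$, there is a DINA model satisfying Assumption 2 for which $e_{\rm EAP}\ge\epsilon-o_p(1)$.*

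*The models in (b) and (c) do not depend on the priors.*

For equally frequent patterns, the worst-case error thus jumps from zero to at least one half at

$$
\delta_J=\frac{2^{K-1}\log I}{\omega\kappa I}.
$$

For other values of $\epsilon$, the constant is determined up to the factor $1-2^{1-K}$. In (b), the full items list one attribute that does not affect them. In (c), the Q-matrix is exactly correct. In both cases, the proof shows that the posterior nearly empties patterns held by a fixed fraction of the subjects.

As an illustration, take the two-level design with $K=2$, $J=I$, and equally frequent patterns. Use uniform priors, the squared loss, and $\omega=1$. Let every item follow the DINA model with guessing and slipping probabilities $0.3$. Then $\lambda=0.04\,m/\log I$. The MAP estimator is consistent whenever $m\to\infty$. The mastery probabilities are inconsistent if $m\to\infty$ with $m\le12\log I$, and they are consistent if $m\ge26\log I$. Thus, consistency of the MAP estimator does not imply consistency of the EAP estimator.

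### 3.3. *The Best Possible Independent Prior*

One may hope to remove the dependence on $I\delta_J$ with a prior that gives positive mass to the DINA and DINO submodels. The next result shows that the dependence remains.

**Theorem 4 (Lower Bound for Independent Priors).** *Suppose that Assumptions 1 and 2 hold in the two-level design, with arbitrary priors on the pure items. Assume one of the following.*

*(a) The full items share a fixed Borel probability measure $\Pi$ on $T^L$ as their prior, and $\Pi(\theta_{\mathbf 1}>\theta_{\mathbf 0})>0$.*

*(b) The loss is the cross-entropy loss and $\omega=1$. The priors of the full items may depend on $j$, $I$, and $J$, subject to $\Pi_j(\theta_{\mathbf 1}\ge\theta_{\mathbf 0})=1$ and $\Pi_j(\theta_{\mathbf 1}-\theta_{\mathbf 0}\ge\gamma_0)\ge\gamma_0$ for a fixed $\gamma_0>0$.*

*Then there is a $c_0>0$ such that, whenever $I\delta_J\le c_0$, some DINA or DINO model on this design has $P(e_{\rm EAP}\ge\epsilon/5)\to1$. In case (a), its discriminations $\theta^0_{j,\mathbf 1}-\theta^0_{j,\mathbf 0}$ are bounded away from zero.*

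Some condition on discrimination is needed, because a prior concentrated on constant vectors simply discards the full items.

The order $1/I$ in Theorem 4 can be attained without separation. Define the *fusion prior* of item $j$ as follows. Draw $t_1,\dots,t_L$ independently and uniformly from $T$, and let each local class independently choose one of these values uniformly at random. Priors that fuse the effects of categories are familiar in regression (e.g., Pauger & Wagner, 2019).

**Theorem 5 (Attainment by the Fusion Prior).** *Suppose that Assumptions 1 and 2 hold. Give the pure items regular priors and all other items the fusion prior. There is a constant $C$ such that $e_{\rm EAP}\le Cr$ with probability tending to one.*

This theorem places no condition on the true parameters of the items with several attributes, beyond their lying in $T$. In particular, their local classes may be tied or nearly tied.

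## 4. Discussions and Future Directions

This study identified condition (5) as the exact range of validity of the consistency result of Yamaguchi et al. (2024). Their expectation about the EAP estimator is correct under separation. By Theorem 3(a), it is also correct without separation throughout their range, where $\delta_J\sqrt J\to\infty$ and $\sqrt J=O(I^{1-c})$. Beyond that range, the two estimators can behave differently.

When $m\to\infty$, the failures in Theorems 2 to 4 are not caused by a lack of information. Theorem 1, applied to the pure items alone, gives an error of order $1/m+1/I$. In these examples, adding items that satisfy the fitted model makes a consistent procedure inconsistent. The effect is most relevant to long tests that have few pure items and are given to small groups. For such tests, Theorem 5 supports priors that allow ties, and a comparison with the classification from the pure items provides a simple check.

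Several limitations remain. The results are asymptotic and describe the exact posterior, which a Markov chain may explore slowly. The lower bounds in Theorems 3 and 4 concern the mastery probabilities, and we have not proved them for classifications obtained by rounding those probabilities. The exact constant in Theorem 3 is open for unequal pattern frequencies. Finally, Theorem 4 relies on independence across items. Whether a hierarchical prior can learn all the items while requiring only $J\delta_J\to\infty$ is a question for future research.

## References

Bissiri, P. G., Holmes, C. C., & Walker, S. G. (2016). A general framework for updating belief distributions. *Journal of the Royal Statistical Society Series B, 78*, 1103–1130.

Chandra, N. K., Canale, A., & Dunson, D. B. (2023). Escaping the curse of dimensionality in Bayesian model-based clustering. *Journal of Machine Learning Research, 24*. arXiv:2006.02700.

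Chiu, C.-Y., & Douglas, J. (2013). A nonparametric approach to cognitive diagnosis by proximity to ideal response patterns. *Journal of Classification, 30*, 225–250.

Chiu, C.-Y., Sun, Y., & Bian, Y. (2018). Cognitive diagnosis for small educational programs: The general nonparametric classification method. *Psychometrika, 83*, 355–375.

Cui, C., Liu, Y., & Xu, G. (2025). Consistency theory of general nonparametric classification methods in cognitive diagnosis. *Psychometrika, 90*, 1136–1152.

Devroye, L. P., & Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *The Annals of Statistics, 8*, 231–239.

Gao, C., Lu, Y., Ma, Z., & Zhou, H. H. (2016). Optimal estimation and completion of matrices with biclustering structures. *Journal of Machine Learning Research, 17*.

Gu, Y., & Xu, G. (2023). A joint MLE approach to large-scale structured latent attribute analysis. *Journal of the American Statistical Association, 118*, 746–760.

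Junker, B. W., & Sijtsma, K. (2001). Cognitive assessment models with few assumptions, and connections with nonparametric item response theory. *Applied Psychological Measurement, 25*, 258–272.

Ma, C., de la Torre, J., & Xu, G. (2023). Bridging parametric and nonparametric methods in cognitive diagnosis. *Psychometrika, 88*, 51–75.

Pauger, D., & Wagner, H. (2019). Bayesian effect fusion for categorical predictors. *Bayesian Analysis, 14*, 341–369.

Raghavan, P., & Thompson, C. D. (1987). Randomized rounding: A technique for provably good algorithms and algorithmic proofs. *Combinatorica, 7*, 365–374.

Schwarz, G. (1978). Estimating the dimension of a model. *The Annals of Statistics, 6*, 461–464.

Templin, J. L., & Henson, R. A. (2006). Measurement of psychological disorders using cognitive diagnosis models. *Psychological Methods, 11*, 287–305.

Yamaguchi, K., Liu, Y., & Xu, G. (2024). Generalized Bayesian method for diagnostic classification models. *Psychometrika*. https://doi.org/10.1017/psy.2024.20

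Zhou, Y., Gu, Y., & Dunson, D. B. (2026). *Bayesian latent class regression with interpretable binary profiles*. arXiv:2503.17531.

## Appendix: Proofs of Theorems 1 to 5

### Preparation for the Proofs

Throughout, $I$ and $J$ are sufficiently large. The positive constants $c$ and $C$ may change from line to line. They do not depend on $I$, $J$, $m$, $j$, or $\mathcal A$.

Let $\xi_{ij}=X_{ij}-P_{ij}$ and $\varphi(t)=\ell(0,t)-\ell(1,t)$. For $x\in\{0,1\}$ and $p,t\in T$,

$$
\ell(x,t)-\ell(x,p)=d(p,t)-(x-p)\{\varphi(t)-\varphi(p)\}. \tag{A.1}
$$

For $\theta\in\Omega_j$, define

$$
\Lambda_j(\mathcal A,\theta)=\sum_i\{\ell(X_{ij},\theta_{\boldsymbol\alpha_i})-\ell(X_{ij},P_{ij})\},\qquad D_j(\mathcal A,\theta)=\sum_id(P_{ij},\theta_{\boldsymbol\alpha_i}),
$$

$$
D_j^*(\mathcal A)=\min_{\theta\in\Omega_j}D_j(\mathcal A,\theta),\qquad Z_j(\mathcal A)=\int e^{-\omega\Lambda_j(\mathcal A,\theta)}\,\Pi_j(d\theta).
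$$

The posterior probability of $\mathcal A$ is proportional to $M(\mathcal A)=w(\mathcal A)\prod_jZ_j(\mathcal A)$, where

$$
w(\mathcal A)=\int e^{-\omega\sum_ih(\pi_{\boldsymbol\alpha_i})}g(\boldsymbol\pi)\,d\boldsymbol\pi .
$$

We have $|\log w(\mathcal A)|\le CI$, because $h\ge h(1)$ and $g$ gives positive mass to a compact subset of the open simplex. The same bound holds with a supremum in place of the integral, and we use that version for the MAP estimator.

The *cells* of $\mathcal A$ are the nonempty sets of subjects that share a value of $(\boldsymbol\alpha_i^0,\boldsymbol\alpha_i)$. There are at most $L^2$ cells. Put

$$
R_j(\mathcal A)=\sum_{\text{cells }\mathcal C}\frac1{|\mathcal C|}\Big(\sum_{i\in\mathcal C}\xi_{ij}\Big)^2 .
$$

By the Cauchy–Schwarz inequality, merging cells cannot increase this sum. In particular, $R_j(\mathcal A^0)\le R_j(\mathcal A)$.

**Lemma 1.** *For all $\mathcal A$, $\theta$, and $\eta>0$,*

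$$
|\Lambda_j(\mathcal A,\theta)-D_j(\mathcal A,\theta)|\le\eta D_j(\mathcal A,\theta)+CR_j(\mathcal A)/\eta . \tag{A.2}
$$

*Moreover, $\mathbb Ee^{R_j(\mathcal A)}\le2^{L^2/2}$. For a suitable $C$, the event $\mathcal G=\{\max_{\mathcal A}\sum_jR_j(\mathcal A)\le C(I+J)\}$ has probability at least $1-e^{-(I+J)}$.*

*Proof.* The difference $\varphi(\theta_{\boldsymbol\alpha_i})-\varphi(P_{ij})$ is constant on each cell, and $\varphi$ is Lipschitz. Hence (A.1) and the Cauchy–Schwarz inequality give $|\Lambda_j-D_j|\le C(R_jD_j)^{1/2}$, which implies (A.2).

Let $Y=|\mathcal C|^{-1/2}\sum_{i\in\mathcal C}\xi_{ij}$. Hoeffding's lemma gives $\mathbb Ee^{tY}\le e^{t^2/8}$. With an independent standard normal variable $W$,

$$
\mathbb Ee^{Y^2}=\mathbb Ee^{\sqrt2WY}\le\mathbb Ee^{W^2/4}=\sqrt2 .
$$

Different cells and items are independent. The last claim follows from Markov's inequality and a union bound over the $L^I$ assignments. ∎

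Fix $\rho\in(0,\epsilon/(4L)]$. Call a pattern or a local class *small* if $\mathcal A$ assigns fewer than $\rho I$ subjects to it, and *large* otherwise. Let $S(\mathcal A)$ be the number of small patterns and $S_j(\mathcal A)$ the number of small local classes of item $j$. A small local class contains only small patterns, so $S_j(\mathcal A)\le S(\mathcal A)$. Assumption 2 gives

$$
N(\mathcal A)\ge S(\mathcal A)(\epsilon-2\rho)I. \tag{A.3}
$$

**Lemma 2.** *Under Assumptions 1 and 2, the following hold for every $\mathcal A$.*

*(i) $\sum_{j\ \rm pure}D_j^*(\mathcal A)\ge cmN(\mathcal A)$.*

*(ii) $\sum_{j\ \rm pure}D_j^*(\mathcal A)\ge\kappa mS(\mathcal A)(\epsilon-2\rho)I$.*

*(iii) If item $j$ is separated and $S_j(\mathcal A)\ge1$, then $D_j^*(\mathcal A)\ge cI$.*

*Proof.* (i) Consider a pure item for attribute $k$ with fitted values $t_0\le t_1$. Let $N_k$ be the number of subjects misclassified on that attribute.

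If $t_0\ge(u_j+v_j)/2$, every true non-master has a residual $|\theta_{\boldsymbol\alpha_i}-P_{ij}|$ of at least $(v_j-u_j)/2$. If $t_1\le(u_j+v_j)/2$, every true master does. Otherwise, each of the $N_k$ misclassified subjects does. In all cases, at least $\epsilon N_k/2$ subjects have such a residual. Now sum over the pure items and use $\sum_kN_k\ge N(\mathcal A)$.

(ii) Group the subjects by their assigned patterns. Suppose that a group contains $n_{k0}$ true non-masters and $n_{k1}$ true masters of attribute $k$. They all receive the same fitted value. Pairing masters with non-masters shows that the group contributes at least $\kappa\min(n_{k0},n_{k1})$ on each pure item for $k$.

Define the majority pattern of the group by taking a most frequent true value of each attribute. Then $\sum_k\min(n_{k0},n_{k1})$ is at least the number of members whose true pattern differs from the majority pattern.

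There are $L-S$ large groups, so at least $S$ patterns are not the majority pattern of any large group. At least $S\lfloor\epsilon I\rfloor$ subjects truly hold these patterns, and at most $S\rho I$ of them are in small groups. Each of the others differs from the majority pattern of its group.

(iii) Let $\gamma$ be the gap of the item. There are at most $L_j-1$ large local classes, and each of their fitted values is at distance less than $\gamma/2$ from at most one true value. Some true value is therefore at least $\gamma/2$ from all of them. At least $\lfloor\epsilon I\rfloor-L\rho I\ge\epsilon I/2$ subjects have that true value and are assigned to large local classes. ∎

**Lemma 3.** *Let $\Pi_j$ be regular and $\eta\in(0,1/4]$. The following hold with constants that may depend on $\eta$ and $\rho$.*

*(i) $\log Z_j(\mathcal A)\le-\omega(1-2\eta)D_j^*(\mathcal A)-\frac12\{L_j-S_j(\mathcal A)\}\log I+C\{1+R_j(\mathcal A)\}$.*

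*(ii) Suppose that $\mathcal A=\mathcal A^0$, or that item $j$ is full and $D_j^*(\mathcal A)=0$. If $\mathcal A$ leaves $z$ local classes empty, then $\log Z_j(\mathcal A)\ge-\frac12(L_j-z)\log I-C\{1+R_j(\mathcal A)\}$.*

*(iii) $\log Z_j(\mathcal A)\ge-\omega(1+\eta)D_j^*(\mathcal A)-C\{\log I+R_j(\mathcal A)\}$.*

*(iv) If item $j$ is separated, then $\log\{Z_j(\mathcal A)/Z_j(\mathcal A^0)\}\le-\frac\omega4D_j^*(\mathcal A)+C\{1+R_j(\mathcal A)\}$.*

*Proof.* (i) By (A.2), $\Lambda_j\ge(1-2\eta)D_j^*+\eta D_j-CR_j$. Also, $D_j\ge b_1\sum_an_a(\theta_a-\bar P_a)^2$, where $n_a$ is the size of the assigned local class $a$ and $\bar P_a$ is its average true probability. Integration gives a factor of at most $CI^{-1/2}$ for each large class and at most one for each small class.

(ii) Integrate over the parameters whose occupied coordinates lie within $I^{-1/2}$ of the exact fit. This set has prior mass at least $cI^{-(L_j-z)/2}$, and $D_j\le b_2$ on it. Apply (A.2).

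(iii) Integrate over the points of $\Omega_j$ within $1/I$ of a minimizer of $D_j$. This set has prior mass at least $cI^{-L_j}$. Since the loss is Lipschitz, $D_j\le D_j^*+C$ on it. Apply (A.2).

(iv) Combine (i), with $\eta=1/4$, and (ii). Lemma 2(iii) gives $\frac12S_j\log I\le\frac\omega4D_j^*$ for large $I$. ∎

**Lemma 4.** *Suppose that*

$$
\log\{M(\mathcal A)/M(\mathcal A^0)\}\le-cmN(\mathcal A)+C(I+J)\quad\text{for all }\mathcal A. \tag{A.4}
$$

*Then $e_{\rm EAP}\le C'r$ for a constant $C'$.*

*Proof.* There are $L^I$ assignments. For a large constant $C_1$, those with $N(\mathcal A)>C_1(I+J)/m$ therefore have total posterior probability at most $e^{-(I+J)}$. Use (3), together with $(I+J)/(Im)\le2r$ and $e^{-(I+J)}\le r$. ∎

### Proof of Theorem 1

Work on $\mathcal G$. Comparing the posterior density at the MAP estimator with its value at $(\mathcal A^0,\Theta^0)$ gives $\sum_j\Lambda_j(\hat{\mathcal A},\hat\theta_j)\le C(I+J)$. By (A.2),

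$$
\sum_jD_j(\hat{\mathcal A},\hat\theta_j)\le C(I+J). \tag{A.5}
$$

Lemma 2(i) now gives $e_{\rm MAP}\le C(I+J)/(Im)\le2Cr$.

Under Assumption 3, Lemma 3(iv) applies to every item. Summing it over the items and using Lemma 2(i) gives (A.4). Lemma 4 completes the proof. ∎

### Proof of Theorem 2

Work on $\mathcal G$. Since $I\delta_J$ is bounded, the proportion of full items tends to one.

**Step 1.** For a large constant $C_1$, let $\mathcal S$ be the set of $(\mathcal A,\Theta)$ with $\sum_jD_j(\mathcal A,\theta_j)\le C_1(I+J\log I)$. The MAP estimator lies in $\mathcal S$ by (A.5).

By (A.2), the unnormalized posterior mass outside $\mathcal S$ is at most

$$
L^I\exp\{C(I+J)-\omega C_1(I+J\log I)/2\}.
$$

Lemma 3(ii) gives $\log M(\mathcal A^0)\ge-C(I+J\log I)$. Hence the posterior probability of $\mathcal S$ tends to one.

**Step 2.** For $(\mathcal A,\Theta)\in\mathcal S$, let $\sigma(\boldsymbol\alpha)$ be the pattern most often assigned to the true holders of $\boldsymbol\alpha$, with a fixed rule for ties. Every full item satisfies

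$$
D_j(\mathcal A,\theta_j)\ge cI\sum_{\boldsymbol\alpha}(\theta_{j,\sigma(\boldsymbol\alpha)}-\theta^*_{\boldsymbol\alpha})^2. \tag{A.6}
$$

On $\mathcal S$ we have $\sum_jD_j=o(IJ)$, so some full item has $D_j=o(I)$. For that item, $\theta_{j,\sigma(\boldsymbol\alpha)}=\theta^*_{\boldsymbol\alpha}+o(1)$. The entries of $\theta^*$ are distinct, so $\sigma$ is a permutation.

Each subject with $\boldsymbol\alpha_i\ne\sigma(\boldsymbol\alpha_i^0)$ has a residual bounded away from zero on this item. There are therefore $o(I)$ such subjects. Summing (A.6) also gives

$$
\sum_{j\ \rm full}\|\theta_j-\sigma\theta^*\|^2=o(J). \tag{A.7}
$$

These estimates are uniform over $\mathcal S$.

**Step 3.** Consider the part of $\mathcal S$ with a given $\sigma\ne\sigma^*$. Apply $\sigma^*\sigma^{-1}$ to every assigned pattern and to the parameter vector of every full item. Leave the parameters of the pure items unchanged. This map is injective and preserves Lebesgue measure and the losses on the full items.

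The losses on the pure items and the factor $w$ change the log density by at most $C_0Im$, where $C_0$ depends only on $K,\tau,\ell,\omega,h,g$. By (A.7) and the uniform continuity of $\log f$, the log prior increases by at least $\{\Gamma-o(1)\}J$. Since $Im=I\delta_JJ$, the log density increases by at least $cJ$.

This part of $\mathcal S$ therefore has posterior probability at most $e^{-cJ}$ and does not contain the MAP estimator. There are finitely many permutations, so Step 2 gives both conclusions. ∎

### Proof of Corollary 1

Sufficiency follows from Theorem 1. If (5) fails, then $I\delta_J$ or $J\delta_J$ is bounded along a subsequence.

If $I\delta_J$ is bounded, apply Theorem 2 with the prior (4) and a sufficiently large fixed $\beta$. Assumption 3 holds, and at least $(L/2)\lfloor\epsilon I\rfloor$ subjects have $\sigma^*(\boldsymbol\alpha_i^0)\ne\boldsymbol\alpha_i^0$. Both estimators are inconsistent.

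If $m=J\delta_J$ is bounded, let all items be pure, with exactly $m$ of them measuring attribute 1. Form $\lfloor\epsilon I\rfloor$ disjoint pairs, each containing one subject with pattern $\mathbf 0$ and one with pattern $\boldsymbol e_1$. Exchange the patterns within each pair according to independent fair coins.

With probability at least $\tau^{2m}$, both members of a pair answer those $m$ items correctly. In that case, their coin remains fair given all the data. Every estimator thus has an expected error of at least $\tau^{2m}\lfloor\epsilon I\rfloor/I$ on average over the coins, and hence for some outcome of the coins. Since the errors are bounded, consistency fails. ∎

### Proof of Theorem 3

Work on $\mathcal G$. Put $H=\frac12J\log I$, so that $\omega\epsilon\kappa Im=\lambda H$, and let

$$
F(\mathcal A)=\log M(\mathcal A)+\tfrac12(\log I)\sum_jL_j,\qquad D^*(\mathcal A)=\sum_jD_j^*(\mathcal A).
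$$

Lemma 3 gives $F(\mathcal A^0)\ge-C(I+J)$ and

$$
F(\mathcal A)\le-\omega(1-2\eta)D^*(\mathcal A)+S(\mathcal A)H+C(I+J). \tag{A.8}
$$

Lemma 2(ii) gives

$$
\omega D^*(\mathcal A)\ge(1-2\rho/\epsilon)\,\lambda S(\mathcal A)H. \tag{A.9}
$$

**Part (a).** Choose $\eta$ and $\rho$ so small that $1-2\eta-\{\lambda(1-2\rho/\epsilon)\}^{-1}$ is eventually bounded below by a positive constant. Then (A.8) and (A.9) give

$$
F(\mathcal A)-F(\mathcal A^0)\le-cD^*(\mathcal A)+C(I+J).
$$

Apply Lemmas 2(i) and 4.

**Construction for parts (b) and (c).** Here $\lambda$ is bounded and $m\to\infty$, so $I+J+m\log I=o(H)$. Use the two-level design. Give each pattern other than $\mathbf 1$ exactly $\lfloor\epsilon I\rfloor$ subjects.

Let $t^*$ attain the minimum in $\kappa(u,v)$. We have $t^*\le v$. Indeed, for $t>v$, the identity $(t-v)\{\varphi(t)-\varphi(v)\}=d(v,t)+d(t,v)$ shows that $\varphi(t)>\varphi(v)$. Therefore

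$$
d(u,t)-d(u,v)=d(v,t)+(v-u)\{\varphi(t)-\varphi(v)\}>0 .
$$

For (b), let each full item have true probability $v$ when attributes $2,\dots,K$ are all mastered and $u$ otherwise. Obtain $\mathcal A'$ from $\mathcal A^0$ by setting attribute 1 to zero for every subject. This leaves $z=L/2$ patterns empty.

For (c), let each full item have true probability $v$ for pattern $\mathbf 1$ and $u$ otherwise. Obtain $\mathcal A'$ by setting attribute 1 to zero for every subject whose true pattern is not $\mathbf 1$. This leaves $z=L/2-1$ patterns empty.

In both cases, $\mathcal A'$ fits every item exactly except the $m$ pure items for attribute 1. The subjects assigned non-mastery of that attribute include at most $L\epsilon I/2+C$ true masters and at most as many true non-masters. All other subjects are true masters. The fitted values $(t^*,v)$ therefore give $D_j^*(\mathcal A')\le\kappa L\epsilon I/2+C$ on those $m$ items.

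Apply Lemma 3(ii) to the full items and Lemma 3(iii) to the pure items. This yields

$$
F(\mathcal A')\ge\{z-(1+\eta)\lambda L/2-o(1)\}H. \tag{A.10}
$$

By (A.8) and (A.9), uniformly in $\mathcal A$,

$$
F(\mathcal A)\le S(\mathcal A)\{1-(1-2\eta)(1-2\rho/\epsilon)\lambda\}H+o(H). \tag{A.11}
$$

**Part (b).** If $S(\mathcal A)\le L/2-1$, then (A.10) and (A.11) give

$$
F(\mathcal A')-F(\mathcal A)\ge\{1-\lambda-O(\eta+\rho)-o(1)\}H\ge cH
$$

for small $\eta$ and $\rho$. Since $L^I=e^{o(H)}$, the posterior probability of $S(\mathcal A)\ge L/2$ tends to one. By (3) and (A.3), $e_{\rm EAP}\ge\frac12-L\rho-o(1)$. The constant $\rho$ can be arbitrarily small.

**Part (c).** For small $\eta$, (A.10) gives $F(\mathcal A')\ge cH$. Assignments with $S(\mathcal A)=0$ have $F(\mathcal A)\le o(H)$. Thus the posterior probability of $S(\mathcal A)\ge1$ tends to one, and $e_{\rm EAP}\ge\epsilon-2\rho-o(1)$ for every small $\rho$. ∎

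### Proof of Theorem 4

The idea is to draw the true item parameters from the prior and to compare every accurate assignment with one that uses only two patterns.

**Step 1 (Reduction to one item).** Define a map $\chi$ from the patterns to $\{\mathbf 0,\mathbf 1\}$ in one of two ways. For DINA, $\chi(\boldsymbol\alpha)=\mathbf 1$ exactly when $\boldsymbol\alpha=\mathbf 1$. For DINO, $\chi(\boldsymbol\alpha)=\mathbf 0$ exactly when $\boldsymbol\alpha=\mathbf 0$. The choice is made below. Put $\mathcal A'=(\chi(\boldsymbol\alpha_i^0))_i$.

For each full item, independently draw a pair $x_j=(x_{j,\mathbf 0},x_{j,\mathbf 1})$ from a distribution specified below, and set $\theta^0_{j,\boldsymbol\alpha}=x_{j,\chi(\boldsymbol\alpha)}$. Expectations in this proof include these draws.

Let $\mathcal N=\{\mathcal A:N(\mathcal A)\le\epsilon I/4\}$. Under any $\mathcal A\in\mathcal N$, each pattern has at least $\epsilon I/2$ correctly assigned subjects. Put $V_j(\mathcal A)=Z_j(\mathcal A)/Z_j(\mathcal A')$. We will find constants $s,q\in(0,1)$ such that

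$$
\prod_{j\ \rm full}\mathbb EV_j(\mathcal A)^s\le q^{J-Km}\quad\text{for all }\mathcal A\in\mathcal N. \tag{A.12}
$$

This suffices. The loss is bounded, so $V_j\le e^{CI}$ on each pure item under any prior. The posterior probability of $\mathcal N$ is therefore at most

$$
e^{CIm}\sum_{\mathcal A\in\mathcal N}\ \prod_{j\ \rm full}V_j(\mathcal A).
$$

By independence across items and subadditivity of $t\mapsto t^s$, its $s$-th moment is at most $e^{CIm}L^Iq^{J-Km}$. If $I\delta_J\le c_0$, then $I\le Im\le c_0J$ and $Km=o(J)$. For small $c_0$, the moment tends to zero.

Fix values of the $x_j$ at which the conditional moment is no greater than its average. For these true parameters, the posterior probability of $\mathcal N$ tends to zero in probability. The theorem then follows from (3).

**Step 2 (Case (b)).** If $\theta_{\mathbf 1}-\theta_{\mathbf 0}\ge\gamma_0$, then $\theta_{\boldsymbol e_1}$ is at least $\gamma_0/2$ from $\theta_{\mathbf 0}$ or from $\theta_{\mathbf 1}$. We can thus choose $\chi$ so that at least half of the full items satisfy

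$$
\Pi_j\big(|\theta_{\boldsymbol e_1}-\theta_{\chi(\boldsymbol e_1)}|\ge\gamma_0/2\big)\ge\gamma_0/2. \tag{A.13}
$$

Draw $x_j$ from the law of $(\theta_{\mathbf 0},\theta_{\mathbf 1})$ under $\Pi_j$. Let $p_{j,\mathcal A}$ be the prior predictive distribution of the $j$-th response column under $\mathcal A$. The column then has exactly the law $p_{j,\mathcal A'}$, and $V_j=p_{j,\mathcal A}/p_{j,\mathcal A'}$. Hence $\mathbb EV_j^{1/2}$ is the Hellinger affinity of the two laws. It is at most $(1-\mathrm{TV}^2)^{1/2}$, where $\mathrm{TV}$ is their total variation distance.

Consider the subjects correctly assigned by $\mathcal A$ to $\boldsymbol e_1$, and those correctly assigned to $\chi(\boldsymbol e_1)$. Take the event that the mean responses of these two groups differ by at least $\gamma_0/4$. By Hoeffding's inequality, it has probability $o(1)$ under $p_{j,\mathcal A'}$. If (A.13) holds, it has probability at least $\gamma_0/2-o(1)$ under $p_{j,\mathcal A}$. Both estimates are uniform. Thus $\mathrm{TV}\ge\gamma_0/3$ for at least half of the full items, and (A.12) holds with $s=1/2$.

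**Step 3 (Case (a): the true parameters).** Drop the index $j$. Let $\mu$ be the law of $y=(\theta_{\mathbf 0},\theta_{\mathbf 1})$ under $\Pi$. Define the closed set

$$
\mathcal E=\{\theta\in T^L:\theta_{\boldsymbol\alpha}=\theta_{\chi(\boldsymbol\alpha)}\text{ for all }\boldsymbol\alpha\},
$$

and let $p(y)$ be a Borel version of $\Pi(\mathcal E\mid y)$.

The DINA and DINO versions of $\mathcal E$ are disjoint on $\{y_{\mathbf 1}>y_{\mathbf 0}\}$. Their conditional probabilities therefore sum to at most one almost everywhere on that set. Hence we can choose $\chi$, a constant $\gamma_0>0$, and a Borel set $G\subset\{y_{\mathbf 1}-y_{\mathbf 0}\ge\gamma_0\}$ such that $\mu(G)>0$ and $p\le1/2$ on $G$. Draw $x$ from $\nu=\mu(\cdot\mid G)$.

To obtain (A.12), it is enough to prove, for a small fixed $s>0$, that

$$
\limsup_{I\to\infty}\ \max_{\mathcal A\in\mathcal N}\mathbb EV(\mathcal A)^s\le2^{-s}. \tag{A.14}
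$$

**Step 4 (Domination).** Let $R=R(\mathcal A)$ and $\mathcal W=\{i:\chi(\boldsymbol\alpha_i)\ne\chi(\boldsymbol\alpha_i^0)\}$. Note that $R(\mathcal A')=R(\mathcal A^0)\le R$.

The correctly assigned subjects give $D(\mathcal A,\theta)\ge cI\|\theta-\theta^0\|^2$. If $\|\theta-\theta^0\|\le\gamma_0/2$, every subject in $\mathcal W$ has a residual of at least $\gamma_0/2$. Otherwise $D(\mathcal A,\theta)\ge cI$. Consequently,

$$
D(\mathcal A,\theta)\ge c\{I\|y-x\|^2+I\operatorname{dist}(\theta,\mathcal E)^2+|\mathcal W|\}.
$$

Under $\mathcal A'$, the loss depends only on $y$, and $cI\|y-x\|^2\le D(\mathcal A',y)\le CI\|y-x\|^2$. Let $\mathbb B_x$ be the closed disk of radius $I^{-1/2}$ about $x$. By (A.2), $Z(\mathcal A')\ge ce^{-CR}\mu(\mathbb B_x)$. For a small constant $c_1>0$, put

$$
\Psi(x,y)=e^{-c_1I\|y-x\|^2}/\mu(\mathbb B_x).
$$

Another use of (A.2) gives

$$
\frac{e^{-\omega\Lambda(\mathcal A,\theta)}}{Z(\mathcal A')}\le Ce^{CR-c|\mathcal W|-cI\operatorname{dist}(\theta,\mathcal E)^2}\Psi(x,y),\qquad\frac{e^{-\omega\Lambda(\mathcal A',y)}}{Z(\mathcal A')}\le Ce^{CR}\Psi(x,y). \tag{A.15}
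$$

Partition the plane into congruent squares of diameter $I^{-1/2}$. The disk $\mathbb B_x$ contains the square of $x$, so the $\mu$-integral of $1/\mu(\mathbb B_x)$ over any square is at most one. Summing the Gaussian factor over the squares gives, uniformly in $y$,

$$
\int\Psi(x,y)\,\nu(dx)\le C,\qquad\int_{\|x-y\|>t}\Psi(x,y)\,\nu(dx)\le Ce^{-c_1It^2/2}. \tag{A.16}
$$

It follows that $V\le Ce^{CR-c|\mathcal W|}U$, where $U=\int\Psi(x,y)\,\mu(dy)$ satisfies $\mathbb EU\le C$. Lemma 1 and the Cauchy–Schwarz inequality give $\mathbb EV^{2s}\le C$ for small $s$. Thus $V^s$ is uniformly integrable.

**Step 5 (The limit).** Take any sequence of assignments in $\mathcal N$. After passing to a subsequence, $|\mathcal W|$ either tends to infinity or is constant. In the first case, $V\to0$ in probability, so $\mathbb EV^s\to0$. Suppose therefore that $|\mathcal W|$ is constant.

By (A.15) and (A.16), the contribution of $\theta\notin\mathcal E$ to $V$ is at most $Ce^{CR}$ times a variable whose mean is at most

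$$
C\int_{\mathcal E^c}e^{-cI\operatorname{dist}(\theta,\mathcal E)^2}\,\Pi(d\theta).
$$

This integral tends to zero by dominated convergence. Since $R=O_p(1)$, the contribution is $o_p(1)$.

The contribution of $\mathcal E$ is exactly $\int p(y)\Phi(y)\,\mu_X(dy)$. Here $\mu_X(dy)=e^{-\omega\Lambda(\mathcal A',y)}\mu(dy)/Z(\mathcal A')$ is a probability measure, and

$$
\Phi(y)=\exp\Big[-\omega\sum_{i\in\mathcal W}\{\ell(X_i,y_{\chi(\boldsymbol\alpha_i)})-\ell(X_i,y_{\chi(\boldsymbol\alpha_i^0)})\}\Big].
$$

Because $|\mathcal W|$ is constant, $\Phi$ is uniformly bounded and uniformly Lipschitz.

We claim that every bounded Borel function $\psi$ on $T^2$ satisfies

$$
\int|\psi(y)-\psi(x)|\,\mu_X(dy)\xrightarrow{P}0 .
$$

For continuous $\psi$, this follows from the second bounds in (A.15) and (A.16). In general, choose a continuous $\psi'$ with $\int|\psi-\psi'|\,d\mu\le t$. Then

$$
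\mathbb E|\psi(x)-\psi'(x)|\le t/\mu(G),\qquad\mathbb E\int|\psi(y)-\psi'(y)|\Psi(x,y)\,\mu(dy)\le Ct .
$$

The claim follows from (A.15), because $R=O_p(1)$ and $t$ is arbitrary. Applying it to $p$ and to the coordinate functions gives

$$
V=p(x)\Phi(x)+o_p(1).
$$

Finally, (A.1) and Hoeffding's lemma give

$$
\mathbb E\{\Phi(x)^s\mid x\}\le\exp\{-(s\omega b_1-Cs^2)|\mathcal W|(x_{\mathbf 1}-x_{\mathbf 0})^2\}\le1
$$

for small $s$, whatever the value of $|\mathcal W|$. Since $p(x)\le1/2$, uniform integrability proves (A.14). ∎

### Proof of Theorem 5

We show that every item with the fusion prior satisfies

$$
\log\{Z_j(\mathcal A)/Z_j(\mathcal A^0)\}\le C\{1+R_j(\mathcal A)\}. \tag{A.17}
$$

The pure items are separated, so Lemmas 3(iv) and 2(i) then give (A.4) on $\mathcal G$, and Lemma 4 proves the theorem. Fix $\mathcal A$ and the item, drop $j$, and put $R=R(\mathcal A)$.

**Step 1 (Block integrals).** Let $\zeta$ map the subjects to blocks $1,\dots,L$, and suppose that it is constant on the cells of $\mathcal A$. For $t\in T^L$, define

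$$
\Lambda(\zeta,t)=\sum_i\{\ell(X_i,t_{\zeta(i)})-\ell(X_i,P_i)\},\qquad Y(\zeta)=\int_{T^L}e^{-\omega\Lambda(\zeta,t)}\,dt .
$$

Up to a common constant factor, $Z(\mathcal A)$ is a sum of at most $L^L$ terms $Y(\zeta)$, one for each allocation of the assigned local classes to blocks. The same holds for $Z(\mathcal A^0)$ with the true local classes.

Let $n_b$ be the size of block $b$ and $t_b^\zeta$ its average true probability. For an empty block, let $t_b^\zeta$ be any point of $T$. Put $\Delta(\zeta,t)=\sum_bn_b(t_b-t_b^\zeta)^2$. By (A.1),

$$
\Lambda(\zeta,t)-\Lambda(\zeta,t^\zeta)=\sum_b\Big[n_bd(t_b^\zeta,t_b)-\{\varphi(t_b)-\varphi(t_b^\zeta)\}\sum_{i:\zeta(i)=b}\xi_i\Big].
$$

The blocks are unions of cells, so the Cauchy–Schwarz inequality gives

$$
c\Delta(\zeta,t)-CR\le\Lambda(\zeta,t)-\Lambda(\zeta,t^\zeta)\le C\Delta(\zeta,t)+CR. \tag{A.18}
$$

Integrating these bounds yields

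$$
\Big|\log Y(\zeta)+\omega\Lambda(\zeta,t^\zeta)+\tfrac12\sum_b\log(1+n_b)\Big|\le C(1+R). \tag{A.19}
$$

**Step 2 (Randomized rounding).** Fix a map $\zeta$ that occurs in $Z(\mathcal A)$, and set $t=t^\zeta$. Let the true local class $a$ have $I_a\ge\epsilon I/2$ subjects and response probability $P_a$. Let $n_{ab}$ of these subjects lie in block $b$, and put $p_{ab}=n_{ab}/I_a$. Choose $b(a)$ to maximize $p_{ab}$, and define

$$
\Xi=\sum_{a,b}n_{ab}(t_b-t_{b(a)})^2 .
$$

Construct a random map $\zeta'$ by sending the whole of class $a$ to block $b$ with probability $p_{ab}$, independently over $a$. Write $\mathbb E'$ for expectation over this choice and $n_b'$ for the new block sizes. Every such map occurs in $Z(\mathcal A^0)$, so

$$
\log Z(\mathcal A^0)\ge\mathbb E'\log Y(\zeta')-C. \tag{A.20}
$$

Since $\mathbb E'n_b'=n_b$, Jensen's inequality gives

$$
\mathbb E'\log(1+n_b')\le\log(1+n_b). \tag{A.21}
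$$

**Step 3 (The cost of rounding).** Let $\xi_{ab}$ be the sum of the $\xi_i$ over the subjects of class $a$ in block $b$ of $\zeta$, and put $\xi_{a+}=\sum_b\xi_{ab}$. The noise-free parts of $\mathbb E'\Lambda(\zeta',t)$ and $\Lambda(\zeta,t)$ agree. Since $\sum_b(\xi_{ab}-p_{ab}\xi_{a+})=0$,

$$
\mathbb E'\Lambda(\zeta',t)-\Lambda(\zeta,t)=\sum_{a,b}(\xi_{ab}-p_{ab}\xi_{a+})\{\varphi(t_b)-\varphi(t_{b(a)})\}\le C\sqrt{R\,\Xi}. \tag{A.22}
$$

The inequality holds because $|\xi_{ab}|$ and $p_{ab}|\xi_{a+}|$ are both at most $\sqrt{n_{ab}R}$.

**Step 4 (The gain from refitting).** For each block,

$$
n_b'(t_b-t_b^{\zeta'})^2\ge\frac1I\Big\{\sum_{a\text{ sent to }b}I_a(t_b-P_a)\Big\}^2 .
$$

A second moment is at least the variance, so

$$
\mathbb E'\Delta(\zeta',t)\ge\frac\epsilon2\sum_{a,b}I_ap_{ab}(1-p_{ab})(t_b-P_a)^2 .
$$

For $b\ne b(a)$, we have $I_ap_{ab}(1-p_{ab})\ge n_{ab}/2$. For $b=b(a)$, the same quantity is at least $L^{-1}\sum_{b'\ne b(a)}n_{ab'}$. Moreover,

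$$
(t_b-t_{b(a)})^2\le2(t_b-P_a)^2+2(t_{b(a)}-P_a)^2 .
$$

Therefore $\mathbb E'\Delta(\zeta',t)\ge c\,\Xi$. By (A.18) and (A.22),

$$
\mathbb E'\Lambda(\zeta',t^{\zeta'})\le\Lambda(\zeta,t)+C\sqrt{R\,\Xi}-c\,\Xi+CR\le\Lambda(\zeta,t^\zeta)+C'R .
$$

Combining this bound with (A.19), (A.20), and (A.21) gives $\log Y(\zeta)\le\log Z(\mathcal A^0)+C(1+R)$. Summing over the at most $L^L$ terms of $Z(\mathcal A)$ proves (A.17). ∎
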